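\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\def\L{\mathcal{L}}
\def\P{\mathcal{P}}
\def\V{\mathcal{V}}

\title{\LARGE \bf A Short Stability Proof for Wave-Based Teleoperation with Contact Force Feedback and Constant Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Tran, Miyoshi, and Tho for nonlinear teleoperation with direct contact force feedback. As in their work, the delay is constant, the slave stays in a compact set on which a linear matrix inequality (LMI) holds, and the channel compensates for the slave's passivity shortage. The energy stored in the channel is the energy of the waves about to reach the robots. Its boundedness therefore gives convergence of the velocities by one application of the Cauchy--Schwarz inequality, with no delayed recursion, pointwise acceleration bound, or Barbalat lemma. This requires only square integrable wave histories and human input. When these data are also bounded, a brief induction bounds all signals. Transparency then follows under additional conditions, without differentiating the dynamics.
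\end{abstract}

\section{INTRODUCTION}

A delayed link that transmits wave variables stores energy but does not create it~\cite{anderson,niemeyer}. This fact underlies many stability results for bilateral teleoperation; see~\cite{nuno} for a unified account. When the contact force itself is sent to the master, the remote subsystem can lose passivity. Tho and Miyoshi~\cite{tho} compensate for this loss with an \emph{upper strictly passive} (USP) channel, for linear robots with one degree of freedom.

Tran, Miyoshi, and Tho~\cite{tran} carry this design over to Euler--Lagrange manipulators. Their main result~\cite[Theorem~2]{tran} states that, under an LMI on a compact set containing the slave motion and the further assumptions recalled below, all signals are bounded and both velocities vanish asymptotically. Their proof, the only one we know, eliminates the waves to obtain an explicit communication law and a delayed recursion. It then passes from an energy estimate through successive bounds on the recursion's input, the velocity command, the reflected force, the torques, and the accelerations. A Barbalat-type lemma concludes.

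The purpose of this paper is to show that this chain can be omitted. We keep the energy function of~\cite{tran}. There, the channel storage cancels the port powers and is then discarded as nonnegative. However, it also equals the squared $\L_2$ norm of the waves that drive the robots during the \emph{next} delay interval, and this is enough to exclude velocity spikes. Under the LMI and compactness hypotheses of~\cite{tran}, we obtain the following:
\begin{itemize}
\item Convergence of the velocities from the energy estimate alone, for square integrable histories and human input;
\item Boundedness of all signals when these data are also bounded, without eliminating the waves;
\item The transparency statements of~\cite[Theorem~3]{tran} under their additional conditions, with no bound on the jerk.
\end{itemize}

The tools are classical. The channel energy balance goes back to~\cite{anderson,niemeyer}, and the contraction factor $\delta$ below is that of~\cite{tho,tran}. Inequality~\eqref{eq:window} is the elementary Sobolev inequality on an interval~\cite[Chapter~8]{brezis}. Related substitutes for Barbalat's lemma appear in~\cite{tao,farkas}, and Burton~\cite{burton} used $\L_2$ norms over the delay interval to remove a boundedness hypothesis for delay equations. These references are for credit only: our proofs invoke none of their results.

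\emph{Notations:} We write $|\cdot|$ for the Euclidean norm, $I$ for the $n\times n$ identity, and $o(1)$ for a term vanishing as $t\to+\infty$. With $T>0$ the delay, we set
\[
\|f\|_t^2:=\int_t^{t+T}|f(\theta)|^2d\theta .
\]

\section{PROBLEM DESCRIPTION}

We use the model of~\cite{tran}. The master and slave positions $q_m,q_s\in\RR^n$ obey
\begin{align*}
M_m\ddot q_m+C_m\dot q_m+G_m&=\tau_m+F_h,\\
M_s\ddot q_s+C_s\dot q_s+G_s&=\tau_s-F_e,
\end{align*}
with forces and controls
\begin{align*}
F_h&=K_h(q_{md}-q_m)+F_h^\star,\qquad F_e=K_eq_s,\\
\tau_m&=-B_m\dot q_m-F_{md}+G_m,\\
\tau_s&=-B_{s1}\dot q_s+F_s+G_s,\\
F_s&=K_s(q_{sd}-q_s)+B_{s2}(\dot q_{sd}-\dot q_s).
\end{align*}
Here $K_h$ and $q_{md}$ are constant, and $F_h^\star$ is the human input. The maps $M_i,G_i$ depend on $q_i$, the matrices $C_m,B_m$ on $(q_m,\dot q_m)$, and the other matrices on $(q_s,\dot q_s)$. The channel supplies $F_{md}$ and $\dot q_{sd}$, and $q_{sd}(0)=q_s(0)$. With $C:=C_s+B_{s1}+B_{s2}$ and $K:=K_s+K_e$, the two subsystems become
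\begin{subequations}\label{eq:loop}
\begin{align}
M_m\ddot q_m+(C_m+B_m)\dot q_m&=F_h-F_{md},\label{eq:master}\\
M_s\ddot q_s+C\dot q_s+Kq_s&=K_sq_{sd}+B_{s2}\dot q_{sd}.\label{eq:slave}
\end{align}
\end{subequations}
Define the slave state, the full state, and the velocities by
\[
x:=(\dot q_s,q_s,q_{sd}),\quad X:=(q_m,\dot q_m,x),\quad \xi:=(\dot q_m,\dot q_s).
\]
Along a solution, $X$ is locally absolutely continuous on $[0,+\infty)$ and the differential equations hold almost everywhere. Both assumptions below are part of the setting of~\cite{tran}.

\begin{assumption}\label{ass:compact}
The pair $(q_s,\dot q_s)$ stays in a compact set $\P\times\V$ for $t\geq0$.
\end{assumption}

\begin{assumption}\label{ass:robot}
All coefficient maps are continuous, and $M_m$ is $C^1$ with $\dot M_m-2C_m$ skew-symmetric. The matrices $M_m,M_s,K_h,K_e$ are symmetric positive definite, and $B_m\succeq\underline b_mI$ for a constant $\underline b_m>0$.
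\end{assumption}

\section{PASSIVITY SHORTAGE OF THE REMOTE SUBSYSTEM}

The remaining hypothesis on the slave is the LMI of~\cite{tran}.

\begin{assumption}\label{ass:lmi}
There are $\alpha,\lambda>0$ and a constant symmetric positive definite $P\in\RR^{3n\times3n}$ such that
\begin{equation}\label{eq:lmi}
A_2^\top PA_1+A_1^\top PA_2+A_3\preceq0\quad\text{on }\P\times\V,
\end{equation}
where
\begin{align*}
A_1&=\begin{pmatrix}I&0&0&0\\0&I&0&0\\0&0&0&I\end{pmatrix},\\
A_2&=\operatorname{diag}(M_s^{-1},I,I)
\begin{pmatrix}-C&-K&B_{s2}&K_s\\I&0&0&0\\0&0&I&0\end{pmatrix},\\
A_3&=\begin{pmatrix}\lambda I&0&0&0\\0&0&-\frac12K_e&0\\0&-\frac12K_e&-\alpha I&0\\0&0&0&0\end{pmatrix}.
\end{align*}
\end{assumption}

For $z:=(\dot q_s,q_s,\dot q_{sd},q_{sd})$, we have $A_1z=x$ and, by~\eqref{eq:slave}, $A_2z=\dot x$. Under Assumption~\ref{ass:compact}, evaluating the quadratic form~\eqref{eq:lmi} at $z$ thus gives
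\begin{equation}\label{eq:shortage}
\frac{d}{dt}(x^\top Px)\leq F_e^\top\dot q_{sd}+\alpha|\dot q_{sd}|^2-\lambda|\dot q_s|^2.
\end{equation}

\section{ANALYSIS OF THE COMMUNICATION LAW IN WAVE VARIABLES}

\subsection{Structure of the Channel}

For $b>0$, $\gamma_l\leq0$, and $\gamma_r<0$, the USP waves of~\cite{tho,tran} are
\begin{subequations}\label{eq:waves}
\begin{align}
u_m&=b(F_{md}+\gamma_l\dot q_m)+\tfrac1{4b}\dot q_m,\\
v_m&=b(F_{md}+\gamma_l\dot q_m)-\tfrac1{4b}\dot q_m,\label{eq:vm}\\
u_s&=b(F_e-\gamma_r\dot q_{sd})-\tfrac1{4b}\dot q_{sd},\\
v_s&=b(F_e-\gamma_r\dot q_{sd})+\tfrac1{4b}\dot q_{sd}.\label{eq:vs}
\end{align}
\end{subequations}
The outgoing waves $u:=(u_m,u_s)$ determine the incoming waves $v:=(v_m,v_s)$ through
\begin{equation}\label{eq:delay}
v_s(t)=u_m(t-T),\qquad v_m(t)=u_s(t-T).
\end{equation}
These relations hold for $t\geq0$. The \emph{history} is the restriction of $u$ to $[-T,0)$. From~\eqref{eq:waves} we read off
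\begin{equation}\label{eq:reflect}
u_m=v_m+\tfrac1{2b}\dot q_m,\qquad u_s-bF_e=\delta(v_s-bF_e),
\end{equation}
where $\delta:=\frac{4b^2|\gamma_r|-1}{4b^2|\gamma_r|+1}\in(-1,1)$. In particular, a square integrable history produces locally square integrable waves.

By the \emph{signals} we mean $X$, $\dot X$, $u$, $v$, $F_h$, $F_e$, $F_s$, $F_{md}$, $\tau_m$, and $\tau_s$. Solving~\eqref{eq:vm} for $F_{md}$, \eqref{eq:vs} for $\dot q_{sd}$, and~\eqref{eq:loop} for the accelerations shows that each signal $\sigma$ is affine in $(v,F_h^\star)$, with coefficients continuous in $X$. Hence, \emph{if $X$ is bounded}, there is a constant $c$ such that
\begin{equation}\label{eq:affine}
|\sigma|\leq c\,(1+|v|+|F_h^\star|).
\end{equation}

\subsection{Stability of the Closed Loop}

The next statement contains~\cite[Theorem~2]{tran}, which is the case of $\gamma_r<-\alpha$, bounded continuous histories, and $F_h^\star\in\L_2\cap\L_\infty$.

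\begin{theorem}[Closed-loop stability]\label{theo:stability}
Let Assumptions~\ref{ass:compact}--\ref{ass:lmi} hold, let $\gamma_l\leq0$ and $\gamma_r\leq-\alpha$, and let $F_h^\star$ and the history be square integrable. Then $X$ is bounded and
\[
\dot q_m(t)\to0,\qquad\dot q_s(t)\to0\qquad\text{as }t\to+\infty.
\]
If $F_h^\star$ and the history are also bounded, then so are all signals.
\end{theorem}

\begin{proof}
\emph{Energy.} Let
\[
H:=\tfrac12\dot q_m^\top M_m\dot q_m+\tfrac12(q_m-q_{md})^\top K_h(q_m-q_{md})+x^\top Px.
\]
By~\eqref{eq:master} and skew-symmetry, the sum of the first two terms has derivative $\dot q_m^\top(F_h^\star-F_{md}-B_m\dot q_m)$. By~\eqref{eq:waves},
\[
|u|^2-|v|^2=\dot q_m^\top(F_{md}+\gamma_l\dot q_m)-\dot q_{sd}^\top(F_e-\gamma_r\dot q_{sd}).
\]
Add these to~\eqref{eq:shortage}. Since $\gamma_l\leq0$ and $\gamma_r+\alpha\leq0$,
\begin{align*}
\dot H+|u|^2-|v|^2&\leq\dot q_m^\top F_h^\star-\underline b_m|\dot q_m|^2-\lambda|\dot q_s|^2\\
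&\leq\tfrac1{2\underline b_m}|F_h^\star|^2-\mu|\xi|^2,
\end{align*}
where $\mu:=\min\{\underline b_m/2,\lambda\}$. As $|u(t)|=|v(t+T)|$, the term $|u|^2-|v|^2$ is the derivative of $\|v\|_t^2$. Integrating, we find a constant $E$ such that
\begin{equation}\label{eq:energy}
H(t)+\|v\|_t^2+\mu\int_0^t|\xi|^2d\theta\leq E,\qquad\forall t\geq0.
\end{equation}
Thus $q_m$ and $x$ are bounded. So is $\dot q_m$, because $M_m$ is uniformly positive definite on bounded sets. Hence~\eqref{eq:affine} applies.

\emph{Convergence.} By~\eqref{eq:energy}, $\|\xi\|_t\to0$ and $\|v\|_t$ is bounded. By~\eqref{eq:affine}, $\|\dot\xi\|_t$ is then bounded too. The Cauchy--Schwarz inequality gives $|\xi(t)|^2\leq|\xi(\theta)|^2+2\|\xi\|_t\|\dot\xi\|_t$ for $\theta\in[t,t+T]$. Averaging over $\theta$ yields
\begin{equation}\label{eq:window}
|\xi(t)|^2\leq\tfrac1T\|\xi\|_t^2+2\|\xi\|_t\|\dot\xi\|_t\to0.
\end{equation}

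\emph{Bounded data.} Since $X$ is bounded, \eqref{eq:delay} and~\eqref{eq:reflect} provide $k\geq0$ such that, for $t\geq0$,
\begin{equation}\label{eq:box}
\begin{aligned}
|u_m(t)|&\leq|u_s(t-T)|+k,\\
|u_s(t)|&\leq|\delta|\,|u_m(t-T)|+k.
\end{aligned}
\end{equation}
Choose a bound $R$ on the history so large that $|\delta|(R+k)+k\leq R$. By~\eqref{eq:box}, the pair of inequalities $|u_s|\leq R$, $|u_m|\leq R+k$ passes from time $t-T$ to time $t$, so it holds at all times. Thus $v$ is bounded, and~\eqref{eq:affine} bounds every signal.
\end{proof}

\begin{remark}\label{rem:smooth}
The proof in~\cite{tran} also asserts that $\ddot q_{sd}$ is bounded. This derivative does not occur in the loop and need not exist for merely continuous histories (see Section~\ref{sec:example}). The induction above does bound it when $F_h^\star$ is bounded, $K_e$ is $C^1$, and the history is Lipschitz. Indeed, $\dot q_m$ and $F_e$ are then Lipschitz. By~\eqref{eq:reflect}, the Lipschitz constants of $u_m,u_s$ on the successive intervals $[jT,(j+1)T)$ satisfy inequalities of the form~\eqref{eq:box}, so they are bounded uniformly in $j$. By~\eqref{eq:vs}, the same holds for $\dot q_{sd}$.
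\end{remark}

\subsection{Transparency of the Closed Loop}

The stability proof is complete. The proof of transparency in~\cite{tran} uses the bound on $\ddot q_{sd}$, so we add an argument that avoids it. Set $e_q(t):=q_s(t)-q_m(t-T)$ and $e_f(t):=F_h(t)-F_e(t-T)$.

\begin{theorem}[Transparency]\label{theo:transparency}
Assume all hypotheses of Theorem~\ref{theo:stability}, including boundedness of $F_h^\star$ and the history.
\begin{enumerate}
\item \emph{(Free motion):} If $F_e(t)\to0$ and $K_s(p,0)$ is invertible for every $p\in\P$, then
\begin{equation}\label{eq:offset}
e_q(t)\to q_s(0)-q_m(0)+2b\int_{-T}^0(u_m+u_s)\,d\theta;
\end{equation}
\item \emph{(Hard contact):} If $\ddot q_m(t)\to0$, then $e_f(t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $\dot q_{sd}\to0$. The force $F_e$ is a uniformly continuous function of $(q_s,\dot q_s)\in\P\times\V$, and $\dot q_s\to0$. Hence $F_e(t+2T)-F_e(t)\to0$. By~\eqref{eq:delay} and~\eqref{eq:reflect}, $v_s(t+2T)=u_s(t)+o(1)$, so~\eqref{eq:waves} gives
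\[
\dot q_{sd}(t+2T)=\delta\dot q_{sd}(t)+o(1),
\]
the limiting form of the recursion in~\cite{tho,tran}. The finite number $\ell:=\limsup|\dot q_{sd}|$ satisfies $\ell\leq|\delta|\ell$, so $\ell=0$.

In free motion, \eqref{eq:slave} now reads $\ddot q_s=g+o(1)$, where
\[
g:=M_s(q_s)^{-1}K_s(q_s,0)(q_{sd}-q_s).
\]
Since $(q_s,q_{sd})$ is bounded and its derivative tends to zero, $g(t+h)-g(t)\to0$ uniformly for $h\in[0,1]$. Integrating over $[t,t+1]$, we get $g(t)=\dot q_s(t+1)-\dot q_s(t)+o(1)\to0$. As $K_s(p,0)^{-1}M_s(p)$ is bounded on $\P$, it follows that $q_{sd}-q_s\to0$, and so $e_q=q_{sd}-q_m+o(1)$. Next, we use the wave integral familiar from~\cite{niemeyer2004}. By~\eqref{eq:waves} and~\eqref{eq:delay},
\[
q_{sd}(t)-q_m(t)+2b\int_{t-T}^t(u_m+u_s)\,d\theta
\]
has zero derivative. Its integral term tends to zero, since $u_s(t)$ and $u_m(t)=v_s(t+T)$ do by~\eqref{eq:waves}. This proves~\eqref{eq:offset}.

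In hard contact, \eqref{eq:master} gives $F_h-F_{md}\to0$, while $v_m(t)=u_s(t-T)$ and~\eqref{eq:waves} give $F_{md}(t)-F_e(t-T)\to0$.
\end{proof}

\begin{remark}
The free-motion statement of~\cite{tran} takes $\gamma_r=-\frac1{4b^2}$ and $F_e\equiv0$, and uses $\dot q_{sd}(t)=\dot q_m(t-T)$ from $t=0$ onward. This amounts to the history $u_s=0$, $u_m=\frac1{2b}\dot q_m$. For that history, \eqref{eq:offset} is the limit $q_s(0)-q_m(-T)$ stated there.
\end{remark}

\section{ANALYTICAL ILLUSTRATION}\label{sec:example}

A scalar example shows that the derivative bounds avoided above can fail. Take $M_i=K_h=K_s=K_e=B_m=1$, $B_{s1}=2$, and $C_i=G_i=B_{s2}=0$. Put $y:=\dot q_s$, $r:=2q_s-q_{sd}$, and $w:=\dot q_{sd}$, so that $\dot y=-2y-r$ and $\dot r=2y-w$. The positive definite form $x^\top Px:=y^2+yr+r^2+\frac14q_{sd}^2$ satisfies
\[
\tfrac{d}{dt}(x^\top Px)-F_ew=-2y^2-r^2-yw-\tfrac52rw\leq2w^2-y^2
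\]
for every $z$. Thus~\eqref{eq:lmi} holds everywhere with $\alpha=2$ and $\lambda=1$. Choose $b=\frac14$, $\gamma_l=0$, and $\gamma_r=-4$. Since the LMI is global, \eqref{eq:energy} holds for square integrable data without Assumption~\ref{ass:compact}, and then implies it.

First, take a zero history and an input $F_h^\star\in\L_2\setminus\L_\infty$. The waves are bounded by~\eqref{eq:box}, so~\eqref{eq:master} shows that $\ddot q_m$ is unbounded. The velocities still tend to zero by Theorem~\ref{theo:stability}.

Second, take $F_h^\star=0$ and a continuous history in which $u_m$ is nowhere differentiable. By~\eqref{eq:vs}, $\dot q_{sd}(t)=\frac12u_m(t-T)-\frac18q_s(t)$, so $\ddot q_{sd}$ exists nowhere on $(0,T)$. All conclusions of Theorem~\ref{theo:stability} hold nonetheless.

\section{CONCLUSION}

Under the assumptions of~\cite{tran}, the energy estimate of the USP teleoperator already forces the velocities to vanish, because it bounds the incoming waves on every delay interval. The strict contraction $|\delta|<1$ is used only for the pointwise signal bounds and for transparency. The constant delay, the LMI, and the confinement of the slave to the set where the LMI holds remain hypotheses, as they are in~\cite{tran}.

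\end{document}
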